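# When Is Training a Two-Layer ReLU Network Exactly a Semidefinite Program?

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a wide two-layer ReLU network with weight decay on $n$ data points is equivalent to a convex program with a completely positive constraint of order $2n$ (Prakhya, Birdal and Yurtsever, 2025). Replacing this constraint by a semidefinite one gives only a relaxation. We determine when complete positivity can be removed at no loss. For data of rank $r$ and networks with $c$ outputs, an exact semidefinite formulation exists for all data if and only if $r\le4$ or $c\le2$. Exactness for two outputs and impossibility from three outputs on are both new. We also show that for $r\ge5$ and $c\ge r-1$, the least order of completely positive constraints that always suffices is exactly $r$.

## 1 Introduction

Convex formulations describe the global optimum of a neural network without reference to a training algorithm. Their usefulness depends on the cone they use: semidefinite constraints are handled by standard solvers, while completely positive constraints are not. Prakhya et al. (2025) gave an exact formulation for wide two-layer ReLU networks over the completely positive cone, and then gave up exactness to obtain a semidefinite program. Exact semidefinite formulations have been available for one output (Pilanci and Ergen, 2020) and for inputs of dimension at most four (Sahiner et al., 2021).

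In this paper, we settle all remaining pairs of data rank and output dimension. Our contributions are as follows:

- For two outputs and arbitrary data, we remove the completely positive constraint from the theorem of Prakhya et al. We obtain a finite semidefinite program that is exact at the same widths, for every convex loss. This includes three-class classification with cross-entropy loss. The price is a larger number of matrix variables.
- We prove that this cannot be extended. With three outputs and rank five, there are data for which no semidefinite program of any size is exact. More generally, for $k\ge5$, rank $k$ and $k-1$ outputs can force completely positive constraints of order $k$.

## 2 Background

**Definition 1 (Cones).** We write $\mathcal{PSD}_k$ and $\mathcal N_k$ for the positive semidefinite and the entrywise nonnegative symmetric matrices of order $k$, and $\mathcal{DNN}_k=\mathcal{PSD}_k\cap\mathcal N_k$. The completely positive cone $\mathcal{CP}_k$ consists of the sums of matrices $ww^\top$ with $w\in\mathbb R^k_+$.

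**Definition 2 (Copositive matrices).** A symmetric matrix $Q$ is copositive if $w^\top Qw\ge0$ for all $w\ge0$.

Copositive matrices have nonnegative inner product with every element of $\mathcal{CP}$. Matrices in $\mathcal{PSD}+\mathcal N$ have nonnegative inner product with every element of the larger cone $\mathcal{DNN}$.

**Fact 1 (Diananda, 1962).** For $k\le4$, every copositive matrix of order $k$ lies in $\mathcal{PSD}_k+\mathcal N_k$. Dually, $\mathcal{CP}_k=\mathcal{DNN}_k$.

## 3 Exact SDP Formulation for Training Two-Layer ReLU Networks

Let $X\in\mathbb R^{n\times d}$ have rank $r\ge1$. Given a convex loss $\ell:\mathbb R^{n\times c}\to\mathbb R$ and $\gamma\ge0$, the training problem at width $m$ is

$$
\inf_{u_i\in\mathbb R^d,\ v_i\in\mathbb R^c}\ \ell\Big(\sum_{i=1}^m(Xu_i)_+v_i^\top\Big)+\frac\gamma2\sum_{i=1}^m\big(\|u_i\|^2+\|v_i\|^2\big).
\tag{NN-Train}
$$

Theorem 1 of Prakhya et al. (2025) gives a critical width $R\le\max\{2n+d+c,\,2n^2+n-1\}$. For $m\ge R$, the value of (NN-Train) equals that of a convex program, (CP-NN), with one constraint in $\mathcal{PSD}_{2n+d+c}$ and one in $\mathcal{CP}_{2n}$. We use one lifted matrix for each cone of a subdivision of the weight space.

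**Definition 3 (Cover).** A cover for $X$ is a list $U_1,\dots,U_J\in\mathbb R^{d\times r}$ of matrices of rank $r$ such that the union of the cones $U_j\mathbb R^r_+$ is the row space of $X$, and no row of any $XU_j$ has entries of both signs.

For $w\ge0$ we then have $(XU_jw)_+=(XU_j)_+w$. Given a cover and a cone $\mathcal K$ of $r\times r$ matrices, consider

$$
\begin{aligned}
\inf\quad&\ell\Big(\sum_{j=1}^J(XU_j)_+B_j\Big)+\frac\gamma2\sum_{j=1}^J\big(\operatorname{trace}(U_jA_jU_j^\top)+\operatorname{trace}C_j\big)\\
\text{s.t.}\quad&\Lambda_j=\begin{bmatrix}A_j&B_j\\B_j^\top&C_j\end{bmatrix}\in\mathcal{PSD}_{r+c},\qquad A_j\in\mathcal K,\qquad j=1,\dots,J.
\end{aligned}
\tag{Cover-NN}
$$

**Theorem 1 (SDP formulation).** *Let $m\ge\min\{R,nc+1\}$.*

*(a) If $c\le2$, there is a cover, depending only on $X$, such that (NN-Train) and (Cover-NN) with $\mathcal K=\mathcal{DNN}_r$ have the same optimal value for every $\ell$ and $\gamma$.*

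*(b) For every $c$ and every cover, the same holds with $\mathcal K=\mathcal{CP}_r$, and hence with $\mathcal K=\mathcal{DNN}_r$ if $r\le4$. There is a cover with $J\le2^rn^{r-1}$.*

Part (a) is the new statement. Part (b) is essentially the formulation of Sahiner et al. (2021) after triangulation, and we include it for the classification in Section 4. Part (a) rests on the following result.

**Proposition 1.** *Every polyhedral cone $K\subseteq\mathbb R^r$ with nonempty interior is a finite union of full-dimensional simplicial cones with the following property. If $a,b$ are linear forms and $\|x\|^2-a(x)^2-b(x)^2\ge0$ on $K$, then the matrix of this quadratic form in the generators of each simplicial cone lies in $\mathcal{PSD}+\mathcal N$.*

The point is that one finite subdivision serves all $a$ and $b$, including those for which the form has zeros.

*Proof sketch.* Duality reduces Theorem 1(a) to Proposition 1, which we prove by induction on $r$. Write the form as the minimum over $v\in\mathbb R^2$ of a form that is strongly convex in $x$. Near a zero $x_0$, only a narrow sector of vectors $v$ matters. On that sector, $K$ can be replaced by its tangent cone at $x_0$, and completing a square removes one dimension. The resulting certificate involves the two walls of the sector, which we eliminate by substitution and an explicit identity. The full proofs are in Appendix A.

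**Remark 1.** For softmax cross-entropy, projecting each $v_i$ onto $\mathbf 1^\perp$ preserves the loss and does not increase the penalty. So Theorem 1(a) covers three classes. Similarly, it covers the loss $\|\widehat Y-Y\|_F^2$ for any $c$ when $\operatorname{rank}Y\le2$.

### 3.1 The Infinite Width Regime

Theorem 1 also holds when the sums in (NN-Train) are replaced by integrals against a probability measure with finite second moments. Indeed, the prediction and penalty of such a network lie in the closed convex cone of Lemma 1, so a network of width $nc+1$ reproduces them.

## 4 Necessity of Complete Positivity

Fix $X$, $c$ and $\gamma>0$. Let $V(Y)$ be the value of (NN-Train) for the loss $\|\widehat Y-Y\|_F^2$ and $m\ge nc+1$.

**Definition 4 (Formulation of order $\kappa$).** Let $\mathcal K$ be a finite product of positive semidefinite cones of any orders and completely positive cones of order at most $\kappa$. A formulation of order $\kappa$ consists of such a $\mathcal K$, an affine subspace $\mathcal A$ and an affine function $\omega$ with

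$$
V(Y)=\inf\{\omega(\Lambda,Y):\ \Lambda\in\mathcal K,\ (\Lambda,Y)\in\mathcal A\}\qquad\text{for all }Y\in\mathbb R^{n\times c}.
$$

The size and the real coefficients may depend on $X$, $c$ and $\gamma$ in any way. Order $0$ means a semidefinite program. A squared loss can be expressed by a Schur complement, so (CP-NN) is a formulation of order $2n$.

**Theorem 2 (Lower bound).** *Let $k\ge5$. Suppose that $k$ linearly independent rows of $X$ form a matrix $X_k$ such that $G=(X_kX_k^\top)^{-1}$ has no positive off-diagonal entry.*

*(a) If $k=5$ and $c\ge3$, there is no formulation of order less than $5$.*

*(b) If $c\ge k-1$, there is no formulation of order less than $k$.*

*Proof sketch.* A formulation provides a certificate for every valid linear inequality. We evaluate these certificates on neurons whose coordinates have infinitely separated scales. In the limit, an explicit quadratic form in $k$ variables becomes a sum of squares and of copositive forms in fewer than $k$ monomials, with rational exponents. Comparing two coefficients rules this out. For three outputs, the limit exists only on a hyperplane, and we show that the obstruction survives there. The full proof is in Appendix B.

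Let $\kappa(r,c)$ be the least order that suffices for all data matrices of rank $r$. Theorem 1, together with Theorem 2 for $X=I_r$, gives the classification.

**Corollary 1.** *We have $\kappa(r,c)=0$ if and only if $r\le4$ or $c\le2$. In all other cases,*

$$
\max\{5,\min\{r,c+1\}\}\le\kappa(r,c)\le r.
$$

*In particular, $\kappa(r,c)=r$ whenever $r\ge5$ and $c\ge r-1$.*

**Remark 2.** The hypothesis of Theorem 2 holds on a nonempty open set of $k$-tuples of rows. For fixed $d\ge k$ and independent standard Gaussian rows, it therefore holds with probability $1-e^{-\Omega(n)}$.

## 5 Related Works

**Convex optimization for neural network training.** Pilanci and Ergen (2020) gave an exact second-order cone program for scalar outputs. For vector outputs, Sahiner et al. (2021) obtained the dual constraint and the width bound of Lemma 1. They also gave a program with one generalized completely positive cone per activation pattern, and noted that its semidefinite relaxation is tight for $d\le4$. Prakhya et al. (2025) avoided the enumeration of patterns by using a single cone of order $2n$, and Prakhya and Yurtsever (2026) gave a related lifting for deep linear networks. Jacot et al. (2022) and Shenouda et al. (2024) studied the critical width, on which we claim nothing new.

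**Copositivity and subdivisions.** Anstreicher and Burer (2010) combined triangulations with Fact 1 in low dimension. Certificates in $\mathcal{PSD}+\mathcal N$ on the cells of a subdivision appear in Sponsel et al. (2012) and Ahmadi et al. (2026). Proposition 1 identifies a family, in every dimension, for which one fixed subdivision is exact.

**Limits of semidefinite representations.** Scheiderer (2018) found the first convex semialgebraic sets with no semidefinite representation. Bodirsky et al. (2022) proved this for the copositive cones of order at least five; see Nishijima (2026) for an extension. These results do not decide our question. Training involves only matrices $G-ZZ^\top$ with $G$ fixed and $\operatorname{rank}Z\le c$, and Theorem 1(a) shows that this restriction matters.

From Bodirsky et al. we borrow the use of Hahn series and the divisibility argument for the Horn form in their Example 3.4. Passing from a formulation to certificates follows Gouveia et al. (2013). Averkov (2019) proved an analogous bound on the order of semidefinite constraints.

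## 6 Conclusions and Future Directions

Complete positivity can be removed from the exact formulation of two-layer ReLU training, for all data of a given rank, precisely when that rank is at most four or there are at most two outputs.

**Limitations.** The cover in Theorem 1(a) comes from a compactness argument, and we give no bound on its size. A general polynomial-time method is not to be expected, since training is NP-hard already for one output and the hinge loss (Wang and Pilanci, 2023). Theorem 2 concerns exact formulations in which the labels enter affinely, and does not restrict approximations.

**Future work.** It remains open whether the cover in Theorem 1(a) can have size polynomial in $n$ for each fixed rank. The exact value of $\kappa(r,c)$ is also open for $r\ge6$ and $3\le c\le r-2$.

## Appendix A. Proof of Theorem 1

Let $\mathcal C$ be the convex cone generated by the pairs $\big((Xu)_+v^\top,\tfrac12(\|u\|^2+\|v\|^2)\big)$, and let

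$$
\mathcal B=\{Z\in\mathbb R^{n\times c}:\ \|Z^\top(Xu)_+\|\le\|u\|\text{ for all }u\}.
$$

**Lemma 1.** *The cone $\mathcal C$ is closed, and each of its elements is a sum of $nc+1$ generators. Moreover, $(\widehat Y,t)\in\mathcal C$ if and only if $\langle Z,\widehat Y\rangle\le t$ for all $Z\in\mathcal B$.*

*Proof.* The set of generators is closed under nonnegative scaling, and those with last coordinate $1$ form a compact set. This gives closedness, and Carathéodory's theorem gives the count. The slice of $\mathcal C$ at $t=1$ is compact and convex, contains $0$, and has polar $\mathcal B$. The bipolar theorem proves the last claim for $t>0$. The case $t=0$ follows by closedness, and $Z=0$ excludes $t<0$. ∎

Call a quadratic form **split** on a polyhedral cone $P$ if it is a sum of squares of linear forms and of products of two linear forms nonnegative on $P$. This property is preserved by sums, by passing to a subcone, and by linear substitutions that map another cone into $P$. On a full-dimensional simplicial cone, it says that the matrix in the generators lies in $\mathcal{PSD}+\mathcal N$.

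The induction needs three types of forms. Here $x$ lies in a Euclidean space $E$, $a$ and $b$ are linear forms in $x$, $\tau\in\mathbb R$, and $q$ is any quadratic form on $\mathbb R^2$:

$$
\begin{aligned}
\text{type 0:}&& Q(x)&=\|x\|^2-a^2-b^2,\\
\text{type 1:}&& \Psi(x,s)&=\|x\|^2-a^2-2sb+\tau s^2,\\
\text{type 2:}&& \Phi(x,v)&=\|x\|^2-2v_1a-2v_2b+q(v).
\end{aligned}
$$

We call $s,v_1,v_2$ auxiliary variables. A family of forms of type $i$ is **tame** on $K\subseteq E$ if $K$ is a finite union of polyhedral cones $K'$ such that every member is split on every $K'\times\mathbb R^i_+$. By intersecting pieces, a finite union of tame families is tame.

**Lemma 2.** *Let $K\subseteq E$ be a polyhedral cone with nonempty interior, and let $i\in\{0,1,2\}$. The family of all forms of type $i$ that are nonnegative on $K\times\mathbb R^i_+$ is tame on $K$.*

*Proof.* We use induction on $\dim E$ and, for fixed dimension, on $i$. For $\dim E=0$, use Fact 1. Otherwise, after triangulating, we may assume that $K$ is simplicial with unit generators $g_j$.

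**Step 1: reduction to a compact family.** In the generators of $K\times\mathbb R^i_+$, each form has a copositive matrix.

Suppose an auxiliary variable has diagonal entry zero. Its row is then nonnegative and contributes only products, so we delete that row and column. We then add the square of the variable. This is harmless, since substituting zero for it recovers the previous form. After rescaling, we may thus assume that all auxiliary diagonal entries equal $1$:

$$
\tau=1,\qquad q(v)=v_1^2+v_2^2+2\rho v_1v_2.
$$

Now all diagonal entries lie in $[0,1]$, so all off-diagonal entries are at least $-1$. An off-diagonal entry above $1$ in an auxiliary row can be lowered to $1$ (cf. Kaplan, 2001). This subtracts a product and preserves the type. It also preserves copositivity. Indeed, fix the sum of the two coordinates concerned, and all other coordinates. The new form is concave on the resulting segment and agrees with the old form at its ends.

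It therefore suffices to treat the set $\Theta$ of nonnegative forms with $|a(g_j)|,|b(g_j)|,|\rho|\le1$. For linear forms that occur squared, this bound is automatic. The set $\Theta$ is compact.

**Step 2: localization.** Fix a unit vector $x_0\in K$ and $\theta_0\in\Theta$. It suffices to find a polyhedral cone $U$ with $x_0\in\operatorname{int}U$, and a neighborhood of $\theta_0$ in $\Theta$ that is tame on $K\cap U$. Indeed, for fixed $x_0$, finitely many such neighborhoods cover $\Theta$, and we intersect their cones $U$. Finitely many of the resulting cones cover $K$.

Below, *nearby* means for all forms in a sufficiently small neighborhood of $\theta_0$ and all nonzero $x\in K\cap U$, with $U$ sufficiently narrow. Strict homogeneous inequalities at $(x_0,\theta_0)$ persist nearby. The cone $K\cap U$ has nonempty interior, so the lemma for smaller types applies to it. We write $\alpha,\beta,\rho_0$ for the values of $a(x_0),b(x_0),\rho$ at $\theta_0$.

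**Step 3: the tangent cone.** Let $T=K+\mathbb Rx_0$. Choose $\delta>0$ such that $K$ and $T$ agree within distance $\delta$ of $x_0$. We claim that $T$ is a finite union of polyhedral cones $T'$ with the following property.

> $(\star)$ Let $\Phi$ be any form of type 2, and let $I\subset\mathbb R^2$ be a segment with linearly independent endpoints. If $\Phi\ge0$ on $K\times I$ and $\Phi(x_0,v)<\delta^2$ for all $v\in I$, then $\Phi$ is split on every $T'\times\operatorname{cone}I$.

For $v\in I$, let $x^*$ minimize $\Phi(\cdot,v)$ on $K$. Strong convexity gives

$$
\|x^*-x_0\|^2\le\Phi(x_0,v)-\Phi(x^*,v)<\delta^2.
$$

So $x^*$ is a local, hence global, minimizer on $T$. By homogeneity, $\Phi\ge0$ on $T\times\operatorname{cone}I$.

Write $x=tx_0+x'$ with $x'\perp x_0$. Completing the square gives

$$
\Phi=\big(t-v_1a(x_0)-v_2b(x_0)\big)^2+\Phi'(x',v),
$$

where $\Phi'$ has type 2 on $x_0^\perp$. Since $t$ is unconstrained in $T$, the form $\Phi'$ is nonnegative on $(T\cap x_0^\perp)\times\operatorname{cone}I$. A linear change of $v$ maps $\operatorname{cone}I$ to $\mathbb R^2_+$ and preserves the type. The induction hypothesis gives pieces of $T\cap x_0^\perp$ that do not depend on $\Phi$ or $I$. Adding $\mathbb Rx_0$ to them proves $(\star)$.

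**Step 4: type 0.** If $\alpha^2+\beta^2<1$, the bilinear form of $Q$ is positive on pairs of nearby vectors. Its matrix is then nonnegative on each cone of a triangulation of $K\cap U$.

Otherwise $\alpha^2+\beta^2=1$. The form $\Phi=Q+(v_1-a)^2+(v_2-b)^2$ has type 2. Let $I$ be the segment of length $\delta$ centered at $(\alpha,\beta)$ and perpendicular to that vector. Nearby, $(\star)$ applies and $(a(x),b(x))\in\operatorname{cone}I$. Substituting $v=(a,b)$ shows that $Q$ is split on every $T'\cap K\cap U$.

**Step 5: type 1.** If $\beta<0$, write $\Psi=(\|x\|^2-a^2)+s^2+2s(-b)$. If $\beta>0$, or if $\beta=0$ and $|\alpha|<1$, write $\Psi=(\|x\|^2-a^2-b^2)+(s-b)^2$. In each case the first bracket is nonnegative nearby, and the result for type 0 finishes the argument.

In the remaining case, $\beta=0$ and, after changing the sign of $a$, $\alpha=1$. Put $h=\delta a/2$. Nearby,

$$
h>0,\qquad \|x\|^2-a^2\le h^2/4. \tag{1}
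$$

The form $\Phi=\Psi(x,v_2)+(v_1-a)^2$ has type 2, and at $\theta_0$ we have $\Phi(x_0,(1,s))=s^2$. So $(\star)$ applies nearby to the segment from $(1,0)$ to $(1,\delta/2)$.

A linear form nonnegative on $T'\times\operatorname{cone}I$ is the sum of a form nonnegative on $T'$ and nonnegative multiples of $v_2$ and $\delta v_1/2-v_2$. Expanding the products and substituting $v=(a,s)$ gives

$$
\Psi=\Sigma(x,s)+\Pi(x)+s\lambda_1(x)+(h-s)\lambda_2(x)+\nu s(h-s).
$$

Here $\Sigma$ is positive semidefinite, $\Pi$ is split on $T'$, the $\lambda_j$ are linear and nonnegative on $T'$, and $\nu\ge0$.

The coefficient of $s^2$ in $\Sigma$ is $1+\nu$. Hence $\Sigma=(1+\nu)(s-p(x))^2+\Sigma_0(x)$, with $p$ linear and $\Sigma_0$ positive semidefinite. Setting $s=0$ and using (1) gives $p^2+h\lambda_2\le h^2/4$ on $K'=T'\cap K\cap U$. Thus $p\le h/2$ and $\lambda_2\le h/4$ on $K'$. Finally,

$$
\begin{aligned}
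&(1+\nu)(s-p)^2+(h-s)\lambda_2+\nu s(h-s)\\
&\qquad=\big(s-p-\tfrac12\lambda_2\big)^2+\nu p^2+\lambda_2\big(h-p-\tfrac14\lambda_2\big)+\nu s(h-2p).
\end{aligned}
$$

The right side is split on $K'\times\mathbb R_+$, and therefore so is $\Psi$.

**Step 6: type 2.** By symmetry, assume $\alpha\ge\beta$. Nonnegativity gives $\alpha\le1$. Put $\eta=\sqrt{(1+\rho)/2}$, with value $\eta_0$ at $\theta_0$.

If $\alpha<\eta_0$, let $t=\langle x_0,x\rangle$. Nearby, $\Phi$ is split by the identity

$$
\Phi=(\|x\|^2-t^2)+\big(t-\eta(v_1+v_2)\big)^2+\tfrac{1-\rho}2(v_1-v_2)^2+2v_1(\eta t-a)+2v_2(\eta t-b).
$$

Now suppose $\alpha\ge\eta_0$. Write $\Phi=(v_1-a+\rho v_2)^2+\Psi(x,v_2)$, where

$$
\Psi(x,s)=\|x\|^2-a^2-2s(b-\rho a)+(1-\rho^2)s^2
$$

has type 1. By the result for type 1, it suffices to show that nearby $\Psi\ge0$ for all $s\ge0$. This holds whenever $a-\rho s\ge0$, since then $\Psi(x,s)=\Phi(x,(a-\rho s,s))$. There are four cases; in the last we argue directly.

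- *$\rho_0<0$ and $\alpha>0$.* Nearby, $a-\rho s\ge0$ for all $s\ge0$.
- *$\rho_0<0$ and $\alpha=0$.* Then $\beta\le0$. Nearby, $a-\rho s<0$ implies $|a-\rho s|\le|a|$, and so
$$\Psi(x,s)=\Phi(x,(0,s))-(a-\rho s)^2\ge\|x\|^2-(b_+)^2-a^2>0.$$
- *$\rho_0\ge0$ and $\alpha>\rho_0\beta$.* Nearby, $a>0$ and $a>\rho b$. If $a-\rho s<0$, then $\rho>0$ and $s>s_0=a/\rho$. The function $\Psi(x,\cdot)$ is convex, is nonnegative at $s_0$, and has derivative $2(a/\rho-b)>0$ there. Hence $\Psi(x,s)\ge0$.
- *$\rho_0\ge0$ and $\alpha\le\rho_0\beta$.* From $0<\eta_0\le\alpha\le\rho_0\beta\le\rho_0\alpha$ we get $\rho_0=\alpha=\beta=1$. At $\theta_0$ we then have $\Phi(x_0,v)=(1-v_1-v_2)^2$. So $(\star)$ applies nearby to the segment from $(1,0)$ to $(0,1)$, whose cone is all of $\mathbb R^2_+$. ∎

*Proof of Proposition 1.* Apply Lemma 2 with $i=0$. Discard the pieces with empty interior and triangulate the others. They still cover $K$, since their union is closed and dense in $K$. ∎

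*Proof of Theorem 1.* By Prakhya et al. (2025), the value of (NN-Train) is constant for $m\ge R$. So we may assume $m\ge nc+1$.

Given a network, project each $u_i$ onto the row space of $X$. This preserves the predictions and does not increase the penalty. Assign each neuron to an index $j$ with $u_i=U_jw_i$ and $w_i\ge0$. Let $\Lambda_j$ be the sum of $(w_i;v_i)(w_i;v_i)^\top$ over the neurons assigned to $j$. This point is feasible for either choice of $\mathcal K$ and has the same objective value.

Conversely, take a feasible point and write its objective as $\ell(\widehat Y)+\gamma t$, where $\widehat Y=\sum_j(XU_j)_+B_j$ and $2t$ is the sum of traces. For $Z\in\mathcal B$, put

$$
W_j=(XU_j)_+^\top Z,\qquad Q_j=U_j^\top U_j-W_jW_j^\top,\qquad M_j=[\,W_j^\top\ \ {-I_c}\,].
$$

Each $Q_j$ is copositive by the definition of $\mathcal B$, and

$$
2t-2\langle Z,\widehat Y\rangle=\sum_j\big(\langle Q_j,A_j\rangle+\operatorname{trace}(M_j\Lambda_jM_j^\top)\big). \tag{2}
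$$

If (2) is nonnegative for all $Z\in\mathcal B$, then Lemma 1 gives a network of width $nc+1$ with the same objective value. This is the case when $\mathcal K=\mathcal{CP}_r$.

For (a), start from any cover. On each of its cones, $\|u\|^2-\|Z^\top(Xu)_+\|^2$ is a nonnegative form of type 0 on the row space. Refine each cone by Proposition 1. For the refined cover, $Q_j\in\mathcal{PSD}+\mathcal N$ for all $Z\in\mathcal B$. So (2) is nonnegative when $\mathcal K=\mathcal{DNN}_r$.

It remains to construct a cover. The nonzero rows of $X$ define a hyperplane arrangement in the row space, with pointed cells. Its barycentric subdivision has one simplicial cone for each flag of faces $0\subset F_1\subset\dots\subset F_r$. There are at most $n^{r-1}$ chains of linear spans. Given the spans and $F_{i-1}$, there are at most two choices of $F_i$. Thus $J\le2^rn^{r-1}$. ∎

## Appendix B. Proof of Theorem 2

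Name $k$ variables $\xi=(a,b,e_1,\dots,e_{k-4},f,y)$, and put

$$
z=a-\sum_ie_i,\qquad g=z-b+f,\qquad F=y^2-yz+ab+g^2.
$$

The form $F$ is copositive. Indeed, for $\xi\ge0$ we have $z\le\min\{a,b\}+|g|$, so $y^2-yz\ge-(z_+)^2/4\ge-(ab+g^2)/2$.

We treat both parts of the theorem together. Put $\Omega=\{\xi>0:g=0\}$ in case (a), and $\Omega=\{\xi>0\}$ in case (b).

In this appendix, monomials and polynomials may have arbitrary rational exponents. They are *proper* if all exponents are nonnegative. A *square* is the square of a polynomial. A *copositive term* is an expression $\mu^\top A\mu$, where $\mu$ lists at most $k-1$ distinct monomials and $A$ is copositive with positive diagonal.

**Fact 2.** Let $g'$ be $g$, or $g$ with one variable set to zero. Suppose that a proper polynomial in the remaining variables, with exponents in $\frac1N\mathbb Z$, vanishes at all positive zeros of $g'$. Then it is $g'$ times another such polynomial.

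*Proof.* Substitute $\xi_i=\zeta_i^N$. Then $g'$ becomes a signed sum of at least three $N$th powers, in which both signs occur. It is irreducible, because in the variables it involves it defines a smooth projective hypersurface of positive dimension. Its positive zeros form a nonempty real hypersurface of nonsingular points, so they are Zariski dense in its zero set. The Nullstellensatz gives the claim. ∎

**Lemma 3.** *In case (a), $F$ is not a finite sum of squares on $\Omega$. In case (b), $F$ is not a finite sum of squares and copositive terms on $\Omega$.*

*Proof.* Suppose it is. Every summand $p$, equal to $h^2$ or $\mu^\top A\mu$, then satisfies $0\le p\le F$ on $\Omega$.

**Step 1: the monomials of $h$ and $\mu$ can be taken proper and of degree one.** In case (b), suppose some exponent vector lies outside the standard simplex. Choose a generic separating vector $w$. The maximum of $\langle w,\alpha\rangle$ over the exponent vectors $\alpha$ is then attained only once and exceeds $\max_iw_i$. Along $\xi_i=T^{w_i}$ we get $p/F\to\infty$ as $T\to\infty$, a contradiction.

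In case (a), $|h(T\xi)|\le T\sqrt{F(\xi)}$ for all $T>0$ and $\xi\in\Omega$. So the homogeneous components of $h$ of degree other than one vanish on $\Omega$, and we drop them.

Let $N$ be a common denominator of the exponents. Suppose the least exponent $\theta$ of some $\xi_i$ is negative, and let $\xi_i^\theta h_0$ be the corresponding part of $h$. Each positive zero of $g|_{\xi_i=0}$ is a limit of points of $\Omega$, along which $h$ stays bounded. So $h_0$ vanishes there. After clearing negative exponents, Fact 2 gives $h_0=g|_{\xi_i=0}\,h_1$.

Replace $h$ by $h-\xi_i^\theta gh_1$. This preserves the values on $\Omega$, the degree and the denominator $N$. It raises $\theta$ and does not lower the least exponent of any other variable. After finitely many steps, $h$ is proper.

**Step 2: a linear functional.** Write $[\mathsf m]p$ for the coefficient of a monomial $\mathsf m$ in $p$, and put

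$$
\chi(p)=[ya]p+[yb]p.
$$

For proper $P$ we have $\chi(gP)=[y]P-[y]P=0$. By Fact 2, $F$ differs from the sum of the summands by a polynomial of the form $gP$. Since $\chi(F)=-1$, it suffices to show that $\chi(p)\ge0$ for every summand.

On the faces $\{g=b=0\}$ and $\{g=a=0\}$ we have $F=y^2-yz$. By continuity, on these faces and for fixed values of the other variables,

$$
p=O(y)\qquad\text{as }y\to0. \tag{3}
$$

**Step 3: squares.** Write $h|_{b=0}=\sum_\theta y^\theta h_\theta$, where $h_\theta$ has degree $1-\theta$ and does not involve $y$. By (3) and Fact 2, $g|_{b=0}$ divides $h_\theta$ for $\theta<\frac12$. So $h_\theta=0$ for $0<\theta<\frac12$, and $h_0$ is a constant multiple of $g|_{b=0}$. In particular $[a]h=[f]h$, and

$$
[ya]h^2=\big([\sqrt{ya}]h\big)^2+2\,[f]h\cdot[y]h.
$$

The same argument on $a=0$ gives $[b]h=-[f]h$, and

$$
[yb]h^2=\big([\sqrt{yb}]h\big)^2-2\,[f]h\cdot[y]h.
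$$

Adding these gives $\chi(h^2)\ge0$.

**Step 4: copositive terms.** Suppose first that every monomial of $\mu$ that omits $a$ or omits $b$ has $y$-exponent at least $\frac12$. Then each of $[ya]p$ and $[yb]p$ is zero or a diagonal entry of $A$, so $\chi(p)\ge0$.

Next suppose that the least $y$-exponent $\theta$ among the monomials omitting $b$ is below $\frac12$. Let $S$ index those that attain it. By (3), the copositive matrix $A_{SS}$ has value zero at the positive vector $\mu_S/y^\theta$, evaluated at any positive zero of $g|_{b=0}$. Such a vector is an interior minimizer, so it lies in the kernel of $A_{SS}$.

By Fact 2, each entry of $A_{SS}\mu_S/y^\theta$ is divisible by $g|_{b=0}$. These entries have degree $1-\theta$, and they are nonzero because the diagonal of $A$ is positive. Hence $\theta=0$, and $\mu$ contains $a$, $f$ and every $e_i$.

In the same way, if a monomial omitting $a$ has $y$-exponent below $\frac12$, then $\mu$ contains $b$, $f$ and every $e_i$. Because of the monomial $f$, each of these two situations implies the other. So $\mu$ consists exactly of the $k-1$ variables other than $y$, and $\chi(p)=0$. ∎

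We take limits in an ordered extension of $\mathbb R$. Choose rationally independent reals $w_1>\dots>w_k>0$ with $w_{k-2}+w_k>2w_{k-1}$, and order $\mathbb Q^k$ by $\langle w,\alpha\rangle$. Let $\mathbb F$ be the field of Hahn series $\sum_\alpha c_\alpha\tau^\alpha$, with real coefficients and reverse well-ordered support in $\mathbb Q^k$. The sign of a series is that of its leading coefficient, so $\tau_1\gg\dots\gg\tau_k\gg1$.

This field is real closed (see Bodirsky et al., 2022, Section 2). By Tarski's principle, first-order statements with real parameters hold over $\mathbb F$ exactly when they hold over $\mathbb R$. An element is *finite* if it is bounded by a real number, and its *standard part* is then its constant coefficient. We write $o(1)$ for infinitesimals. For real $\xi>0$, the map

$$
\sigma_\xi:\ \sum c_\alpha\tau^\alpha\mapsto\sum c_\alpha\xi^\alpha\tau^\alpha
$$

is an automorphism of the ordered field $\mathbb F$ that fixes $\mathbb R$.

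**Lemma 4.** *Over $\mathbb F$, there are $Z\in\mathcal B$ with finite entries and vectors $u,v$ such that $u_\xi=\sigma_\xi u$ and $v_\xi=\sigma_\xi v$ satisfy*

$$
\|u_\xi\|^2+\|v_\xi\|^2-2\langle Z,(Xu_\xi)_+v_\xi^\top\rangle=\tau_k^2\big(F(\xi)+o(1)\big)\qquad\text{for every }\xi\in\Omega.
$$

*Proof.* In case (a), put $q=3$ and $M=(\tau_4/\tau_5)^2$. In case (b), put $q=k-1$ and $M=1$. In both cases $q\le c$ and $M\tau_k/\tau_q=o(1)$. For $\delta\in[0,1]$ in $\mathbb F$, let

$$
\widetilde F=y^2-yz+ab+Mg^2+\delta\sum_{i\le q}\xi_i^2.
$$

Every term contains one of the first $q$ variables, except $y^2$ and, in case (a), $Mf^2$. So we can write

$$
\tau_k^2\widetilde F(\xi)=\sum_{i>q}(\tau_i\xi_i)^2-2\sum_{i\le q}\tau_i\xi_iE_i(\xi), \tag{4}
$$

where the linear forms $E_i$ depend affinely on $\delta$ and have coefficients $\tau_k\cdot o(1)$.

Factor $G=S^\top S$, with $S$ real and upper triangular with positive diagonal. Relate $x\in\mathbb F^k$ to $\xi\in\mathbb F^k$ by $(Sx)_i=\tau_i\xi_i$. Define $Z_0\in\mathbb F^{k\times q}$ by

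$$
(Z_0^\top x)_i=\tau_i\xi_i+E_i(\xi).
$$

Its entries are finite, and (4) gives

$$
x^\top Gx-\|Z_0^\top x\|^2=\tau_k^2\widetilde F(\xi)-\sum_iE_i(\xi)^2. \tag{5}
$$

First let $\delta>0$ be real. Take $x\ge0$, normalized so that $\|\xi\|=1$. Since $x_i/\tau_i=\xi_i/S_{ii}+o(1)$, the standard part of $\xi$ is nonnegative. The form $F+\delta\sum_{i\le q}\xi_i^2$ is strictly positive on nonzero nonnegative vectors, because $F=y^2+f^2$ when $a$, $b$ and all $e_i$ vanish. It is also at most $\widetilde F$. So (5) is positive, and $G-Z_0Z_0^\top$ is copositive.

The set of $\delta\in[0,1]$ for which this matrix is copositive is semialgebraic over $\mathbb F$, hence a finite union of intervals. One of these contains arbitrarily small positive reals, and therefore an infinitesimal. Fix such an infinitesimal $\delta$.

Extend $Z_0$ by zeros to an $n\times c$ matrix $Z$, using the rows that correspond to $X_k$. For any $u$, write $X_ku=x-x'$ with $x,x'\ge0$ of disjoint supports. The sign condition on $G$ gives $x^\top Gx'\le0$. Thus

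$$
\|u\|^2\ge(x-x')^\top G(x-x')\ge x^\top Gx\ge\|Z_0^\top x\|^2,
$$

and $Z\in\mathcal B$.

Finally, put $u=X_k^\top GS^{-1}(\tau_1,\dots,\tau_k)^\top$ and $v=(\tau_1,\dots,\tau_q,0,\dots,0)^\top$. For real $\xi>0$, the vector $X_ku_\xi$ is the vector $x$ associated with $\xi$, and it is positive. Also $\|u_\xi\|^2=\sum_i(\tau_i\xi_i)^2$. By (4), the left side in the lemma equals $\tau_k^2\widetilde F(\xi)$. On $\Omega$ we have $\widetilde F=F+o(1)$. ∎

*Proof of Theorem 2.* Suppose there is a formulation of order less than $k$. In case (a), Fact 1 lets us assume that it has only semidefinite blocks. Append a nonnegative scalar variable and add it to $\omega$; this does not change the value. We construct a decomposition that Lemma 3 forbids.

**Step 1: feasible points.** By Lemma 1, every $Z\in\mathcal B$ satisfies

$$
V(Y)\ge\min_{\widehat Y}\big(\|\widehat Y-Y\|_F^2+\gamma\langle Z,\widehat Y\rangle\big)=\gamma\langle Z,Y\rangle-\tfrac{\gamma^2}4\|Z\|_F^2.
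$$

So the affine function

$$
s(\Lambda,Y)=\omega(\Lambda,Y)-\gamma\langle Z,Y\rangle+\tfrac{\gamma^2}4\|Z\|_F^2
$$

is nonnegative on feasible pairs. Moreover, a single neuron fits $Y=(Xu)_+v^\top$ exactly. Using the appended variable, we obtain a feasible pair $(\Lambda,Y)$ with $\omega=\frac\gamma2(\|u\|^2+\|v\|^2)+1$.

Both statements transfer to $\mathbb F$, and we apply them to $Z,u,v$ from Lemma 4. Write each block of $\Lambda$ as a finite sum of matrices $\phi_j\phi_j^\top$, with $\phi_j\ne0$, and with $\phi_j\ge0$ in completely positive blocks. Put $\phi_j(\xi)=\sigma_\xi\phi_j$. The formulation has real coefficients, so $(\sigma_\xi\Lambda,\sigma_\xi Y)$ is feasible. Since $Z$ is finite and $\tau_k$ is infinite, Lemma 4 gives

$$
s(\sigma_\xi\Lambda,\sigma_\xi Y)=\tfrac\gamma2\tau_k^2\big(F(\xi)+o(1)\big)\qquad(\xi\in\Omega). \tag{6}
$$

**Step 2: duality.** Let $L_j$ be the $\mathbb F$-span of the vectors $\phi_j(\xi)$, $\xi\in\Omega$. Let $P_j=L_j$ for a semidefinite block, and $P_j=\{x\in L_j:x\ge0\}$ otherwise. Each coordinate of $\phi_j(\xi)$ has a sign independent of $\xi$, so $\phi_j(\xi)$ is interior to $P_j$ in $L_j$.

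Let $\mathcal K_j$ be the cone generated by the matrices $xx^\top$, $x\in P_j$, inside the space of symmetric matrices with range in $L_j$. Any tuple in $\prod_j\mathcal K_j$ sums, block by block, to an element of $\mathcal K$. Hence $s\ge0$ at every tuple and label matrix that satisfy the affine constraints.

This restricted system is strictly feasible. To see this, choose finitely many $\xi\in\Omega$ such that the $\phi_j(\xi)$ span $L_j$ for every $j$, and average the corresponding tuples and labels. A linear functional that is nonnegative on $\prod_j\mathcal K_j$ consists of quadratic forms nonnegative on the $P_j$. If it vanishes at the average, each form vanishes at interior points that span $L_j$. These points lie in its kernel, so the form is zero. The average is therefore an interior point.

Strong conic duality under strict feasibility is a first-order statement in fixed dimensions, so it holds over $\mathbb F$. On the affine constraints, it expresses $s$ as a nonnegative constant plus a linear functional nonnegative on $\prod_j\mathcal K_j$. Dividing (6) by $\gamma\tau_k^2/2$, we obtain $s_0\ge0$ and quadratic forms $Q_j$, nonnegative on $P_j$, with

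$$
s_0+\sum_jQ_j(\phi_j(\xi))=F(\xi)+o(1)\qquad(\xi\in\Omega). \tag{7}
$$

All summands are nonnegative, hence finite.

**Step 3: standard parts.** Fix $j$ and drop it from the notation. Let $l=\dim L$, and fix $l$ coordinates that are independent on $L$. For $\xi^1,\dots,\xi^l\in\Omega$, consider the determinant of $\phi(\xi^1),\dots,\phi(\xi^l)$ in these coordinates. The supports of all such determinants lie in the sum of the supports of the $l$ coordinates of $\phi$, which is reverse well-ordered. So we can choose the points to give a nonzero determinant with the largest leading exponent. By Cramer's rule,

$$
\phi(\xi)=\sum_{i=1}^l\psi_i(\xi)\,\phi(\xi^i)\qquad(\xi\in\Omega), \tag{8}
$$

with every $\psi_i(\xi)$ finite. Each $\psi_i(\xi)$ is a fixed $\mathbb F$-linear combination of the coordinates of $\sigma_\xi\phi$. Every coefficient of a product of Hahn series is a finite sum, so the standard part $\bar\psi_i(\xi)$ is a polynomial in $\xi$.

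Put $B(x)=Q\big(\sum_ix_i\phi(\xi^i)\big)$. The diagonal entries of $B$ are finite by (7). For small real $\varepsilon>0$ we have $\phi(\xi^i)\pm\varepsilon\phi(\xi^{i'})\in P$, so the off-diagonal entries are finite too. Let $\bar B$ be the standard part of $B$. Then the standard part of $Q(\phi(\xi))$ is $\bar B(\bar\psi(\xi))$.

For a semidefinite block, $\bar B$ is positive semidefinite, so $\bar B(\bar\psi)$ is a sum of squares.

A completely positive block occurs only in case (b). Each nonzero coordinate of $\phi(\xi)$, divided by the same coordinate of $\phi$, has a monomial in $\xi$ as its standard part. Let $\mu(\xi)$ list the distinct monomials that arise; there are at most $k-1$. Define a real linear map by $Dx=\sum_ix_i\mu(\xi^i)$. Then (8) gives $D\bar\psi(\xi)=\mu(\xi)$. Distinct monomials are linearly independent on $\Omega$, so $D$ is onto.

If $x$ is real and $Dx>0$, then $\sum_ix_i\phi(\xi^i)\in P$, and so $\bar B(x)\ge0$. Choose linear coordinates $(x',x'')$ with $x'=Dx$. By continuity, $\bar B\ge0$ whenever $x'\ge0$. Completing squares in the free variables $x''$ writes $\bar B$ as a sum of squares plus a copositive form in $x'$.

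Rows of this copositive form with zero diagonal are nonnegative. At $x'=\mu$ they contribute monomials with nonnegative coefficients, which are squares. Hence $\bar B(\bar\psi)$ is a sum of squares and at most one copositive term.

Taking standard parts in (7) now contradicts Lemma 3. ∎
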